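# Leading-Order Unbiased Priors for Generalised Fisher Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalised Fisher matrix of Heavens et al. (2014) forecasts parameter errors when $N$ measured quantities $Y$ depend on $M$ others, $X$, and both sets are noisy. It rests on marginalising over the true values of $X$. A prior which differs from their actual population can displace the fit by an amount that does not shrink as the sample grows. For straight lines the cure is to give the prior fitted hyperparameters, and we ask for which models such a cure exists. We consider analytic models, independent objects with small gaussian errors of known common covariance, and regular priors with finitely many hyperparameters. A prior is called *bias-free* if it removes the leading bias whatever the population. A single prior can be bias-free for all covariance matrices only if the model is affine in $X$. If $M=1$ and the prior is tailored to the covariance, the model can have at most $2N$ parameters when there are no hyperparameters, and at most $3N$ however many there are. We identify locally the models which attain these limits: light rays in an isotropic medium in the first case, and circles (up to a conformal map if $N=1$) in the second. For data pairs, therefore, no model with four or more parameters has a bias-free prior. We also prove that none exists for the supernova Hubble diagram with redshift errors and free $\Omega_m$ and $\Omega_\Lambda$.

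## 1 Introduction

A Fisher forecast gives the size and shape of an error ellipse, which is normally drawn around the true parameters. When every object in a survey brings its own unobserved variables, the fit need not be centred there, even in an infinite sample (Neyman & Scott 1948). It is then important to know whether the analysis can be arranged so that it is.

We first recall the formalism of Heavens et al. (2014). Measurements $X$ and $Y$ scatter around true values $x$ and $\mu(x,\theta)$, with a covariance matrix $C$ made of blocks $C_{XX}$, $C_{XY}$ and $C_{YY}$. Linearising $\mu$ in $x$ and integrating over $x$ with a flat prior gives the effective covariance

$$R=C_{YY}-C_{XY}^TT^T-TC_{XY}+TC_{XX}T^T,\qquad T=\partial\mu/\partial x, \tag{1}$$

and the generalised Fisher matrix

$$\tfrac12{\rm Tr}\left[R^{-1}R_{,\alpha}R^{-1}R_{,\beta}\right]+\mu_{,\alpha}^TR^{-1}\mu_{,\beta}. \tag{2}$$

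Those authors set bias aside. They recall Gull's (1989) observation that a fitted slope is biased unless the width of the prior is treated as a hyperparameter, and they expect similar issues in their more general setting. Our question is how far Gull's remedy can be carried. For which models is there *any* prior, with *any* finite number of hyperparameters, that centres the forecast?

Hierarchical priors are now standard in astronomy (Kelly 2007; March et al. 2011). Bartlett & Desmond (2023) showed that, for a straight line with constant error bars, a gaussian prior of fitted mean and width is asymptotically unbiased whatever the population. They also extended the method to nonlinear functions and general covariances. Lombardi (2026) has found a bias of the same origin in cluster lens models.

The closest general theory concerns panel data. Following Cox & Reid (1987) and Lancaster (2002), Arellano & Bonhomme (2009) calculated the leading bias of an integrated likelihood. They showed that a data-independent prior removes it only under an orthogonality-type condition, and that parametric population models do not remove it in general, although there are important exceptions. Yan et al. (2026) extend the construction of bias-reducing priors to two-way panels. Our equation (8) is the Arellano–Bonhomme bias written for the present problem. The new results are those which decide existence over all regular finite-dimensional priors at once: the limits on the number of parameters, and the identification of the exceptional models.

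In §2 we derive the conditions for a bias-free prior and their consequences. We apply them to supernovae in §3 and conclude in §4. A reader who only wishes to test a model with one latent variable should form the operators (5) and their repeated commutators. If four of these commutators are linearly independent at fixed $\theta$, there is no bias-free prior.

## 2 Formalism of Bias-Free Priors

### 2.1 General Method with $X$–$Y$ Covariance

We observe $n$ independent objects. Each gives a vector $Z=(X,Y)$ of length $M+N$, with gaussian errors of covariance $\epsilon^2C$ about the true value $m=(x,\mu(x,\theta))$. The matrix $C$ is known, positive definite, independent of $\theta$ and common to all objects, and $\epsilon$ is small. Lengths and angles in data space always refer to the scalar product $a\cdot b=a^TC^{-1}b$.

The latent variable $x$ and the parameters $\theta$ range over connected open sets $\mathcal X\subset\mathbb R^M$ and $\Theta\subset\mathbb R^P$. We assume that $\mu$ is real analytic, and that for each $\theta$ the $P$ derivatives $\mu_{,\alpha}$ are linearly independent functions of $x$. Greek indices refer to $\theta$ and Latin indices to $x$.

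The prior $\pi(x|\theta,\phi)$ is smooth and positive. It may depend on $\theta$, and on hyperparameters $\phi$ in an open subset of $\mathbb R^K$. We allow $K=0$ and do not insist on normalisation, so the flat prior is included. We assume that $\mu$, $\pi$, and the first two $(\theta,\phi)$ derivatives of $\mu$ and $\ln\pi$ are bounded by a polynomial in $x$, locally uniformly in $(\theta,\phi)$. This can always be arranged by shrinking $\mathcal X$. The likelihood of one object is

$$L(Z|\theta,\phi)\propto\int_{\mathcal X}\exp\left(-\frac{|Z-m(x,\theta)|^2}{2\epsilon^2}\right)\pi(x|\theta,\phi)\,dx. \tag{3}$$

We do not linearise $\mu$, so none of what follows is caused by that approximation.

The true $x$ are drawn from a *population* $p$, by which we mean a probability distribution with compact support in $\mathcal X$. Angle brackets denote averages over $p$. With $\ell=\partial_\phi\ln\pi$, we assume throughout that the prior is *regular*: for each $(\theta,\phi)$ some population satisfies

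$$\langle\ell\rangle=0,\qquad\langle\ell\ell^T\rangle>0,\qquad\langle\partial_\phi\ell\rangle<0. \tag{4}$$

In particular, every member of the family is a local best fit to some population.

Any normalised family obeying the usual information identities, with a finite nonsingular Fisher matrix for $\phi$, is regular. To see this, take $p=\pi$ and replace its tail by finitely many points giving the same averages in (4). This is possible because a mean lies in the convex hull of the values averaged.

We say that $p$ is *matched* to $(\theta,\phi)$ if (4) holds and

$$F_{\alpha\beta}=\langle\mu_{,\alpha}^TR^{-1}\mu_{,\beta}\rangle$$

is nonsingular. For small errors, the matrix (2) for the whole sample is $n\epsilon^{-2}F$ to leading order.

Now define a drift velocity in $x$, and the derivative which follows it:

$$u_\alpha=(C_{XY}-C_{XX}T^T)R^{-1}\mu_{,\alpha},\qquad D_\alpha=\partial_\alpha+u_\alpha^i\partial_i. \tag{5}$$

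Let $J=(-T\;\;I)$, so that $R=JCJ^T$ and $J\partial_im=0$. Then

$$V_\alpha\equiv D_\alpha m=CJ^TR^{-1}\mu_{,\alpha}, \tag{6}$$

since both sides have $x$-component $u_\alpha$ and both are mapped by $J$ to $\mu_{,\alpha}$. It follows that $V_\alpha\cdot\partial_im=0$ and $V_\alpha\cdot V_\beta=\mu_{,\alpha}^TR^{-1}\mu_{,\beta}$. So, as $\theta$ changes, $D_\alpha$ moves each point at right angles to the model surface. We shall also need the metric $A_{ij}=\partial_im\cdot\partial_jm$ on that surface, and the identity

$$D_\alpha\partial_im=\partial_iV_\alpha-(\partial_iu_\alpha^j)\,\partial_jm. \tag{7}$$

Let $\theta$ be the true parameter and let $p$ be matched to $(\theta,\phi)$. Appendix A shows that, for small $\epsilon$, the expected log-likelihood has a unique maximum near $(\theta,\phi)$, displaced by

$$\delta\theta=\epsilon^2F^{-1}\langle b\rangle+O(\epsilon^4),\qquad b_\alpha=\frac{\partial_\alpha\pi+{\rm div}(\pi u_\alpha)}{\pi}. \tag{8}$$

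If $\langle b\rangle\ne0$, this offset is as large as the forecast error once $n\sim\epsilon^{-2}$. If $\langle b\rangle=0$, it is negligible for $n\ll\epsilon^{-6}$. We call the prior **bias-free** if $\langle b\rangle=0$ for every $(\theta,\phi)$ and every matched population.

This property is equivalent to the existence of vectors $c_\alpha(\theta,\phi)$ such that

$$\partial_\alpha\pi+{\rm div}(\pi u_\alpha)=c_\alpha^T\,\partial_\phi\pi,\qquad\alpha=1,\dots,P, \tag{9}$$

where the right-hand side is zero if $K=0$. Sufficiency follows from $\langle\ell\rangle=0$.

For necessity, call a finite positive sum $q$ of point masses *balanced* if $\int\ell\,dq=0$. By (4), no nonzero combination of the components of $\ell$ is everywhere non-negative. Positive combinations of the vectors $\ell(x)$ therefore fill $\mathbb R^K$, and any $q$ can be balanced by adding more points.

Since the $\mu_{,\alpha}$ are independent, some $q$ gives a nonsingular $F$. Balancing it, adding a small multiple to the population in (4) and normalising, we obtain a matched population $p_0$. For any balanced $q$ and small $t>0$, the normalised $p_0+tq$ is also matched, so $\int b\,dq=0$.

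Finally, suppose that a signed sum $q_+-q_-$ annihilates $\ell$. The same added points balance both $q_+$ and $q_-$, so their difference annihilates $b$. Hence each $b_\alpha$ is a linear combination of the components of $\ell$, which is (9).

### 2.2 The Integrability Condition

Equation (9) imposes $P$ conditions on one function, and they must be compatible. For a field $U=\xi^\alpha\partial_\alpha+v^i(x,\theta)\partial_i$ with constant $\xi$, write

$$\mathcal L_U\pi=\xi^\alpha\partial_\alpha\pi+{\rm div}(\pi v).$$

This is the Lie derivative of a density, so $[\mathcal L_U,\mathcal L_{U'}]=\mathcal L_{[U,U']}$.

Suppose that $\mathcal L_U\pi=c^T\partial_\phi\pi$ and $\mathcal L_{U'}\pi=c'^T\partial_\phi\pi$. The coefficients are smooth by Cramer's rule, because the components of $\partial_\phi\pi$ are independent functions of $x$. The second derivatives of $\pi$ with respect to $\phi$ cancel in the commutator, so $[U,U']$ obeys an equation of the same form.

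Let $\mathfrak h$ be the span of the commutators $W_{\alpha\beta}=[D_\alpha,D_\beta]$ and all higher commutators of the $D_\alpha$. These have no $\theta$-component. At fixed $\theta$ they therefore form a Lie algebra $\mathfrak h_\theta$ of analytic vector fields on $\mathcal X$, determined by $\mu$ and $C$ alone. We have shown that a bias-free prior satisfies

$$\dim\{{\rm div}(\pi v):v\in\mathfrak h_\theta\}\le K. \tag{10}$$

To find $W_{\alpha\beta}$, apply it to $m$, which gives $W^j_{\alpha\beta}\partial_jm=D_\alpha V_\beta-D_\beta V_\alpha$. Orthogonality and (7) give $\partial_im\cdot D_\alpha V_\beta=-V_\beta\cdot\partial_iV_\alpha$. Thus

$$A_{ij}W^j_{\alpha\beta}=V_\alpha\cdot\partial_iV_\beta-V_\beta\cdot\partial_iV_\alpha. \tag{11}$$

For data pairs ($M=N=1$) we have $A=R/\det C$, and this becomes

$$W_{\alpha\beta}=\frac{\det C}{R^2}\left(\mu_{,\alpha}\,\partial_x\mu_{,\beta}-\mu_{,\beta}\,\partial_x\mu_{,\alpha}\right)\partial_x. \tag{12}$$

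### 2.3 One Prior for Arbitrary Covariance

A population model is usually chosen without reference to the measurement errors. Suppose then that one prior is bias-free for every $C$ in a nonempty open set, and fix $(\theta,\phi)$.

By (9), ${\rm div}(\pi u_1)$ lies in the span $\mathcal V$ of $\partial\pi/\partial\theta_1$ and the components of $\partial_\phi\pi$. This space does not depend on $C$. Membership of $\mathcal V$ is tested by linear relations among values at finitely many points, and these values are rational in $C$. Hence ${\rm div}(\pi u_1)\in\mathcal V$ for all positive definite $C$, and the same holds for pointwise limits.

If $\mu(\cdot,\theta)$ is not affine, there are a point and a direction $a\in\mathbb R^M$ with $\partial_a^2\mu\neq0$. By analyticity we may choose the point so that $\mu_{,1}\ne0$ as well. Choose $e\in\mathbb R^N$ orthogonal to neither vector, and put $f=e^T\mu_{,1}$ and $g=e^TTa$.

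Set $C_{XY}=0$, and let $C_{XX}\to r\,aa^T$ and $C_{YY}^{-1}\to ee^T$, with $r>0$. The expression

$$R^{-1}=(I+C_{YY}^{-1}TC_{XX}T^T)^{-1}C_{YY}^{-1}$$

converges, together with its $x$-derivatives, to $ee^T/(1+rg^2)$. So $u_1\to-rfg\,a/(1+rg^2)$, and

$$\partial_a\left(\frac{\pi fg}{1+rg^2}\right)\in\mathcal V\qquad\text{for all }r>0.$$

On a short segment through our point in the direction $a$, the functions in brackets therefore span at most $K+2$ dimensions. But on that segment $\pi f\ne0$ and $g$ is a coordinate. The rational functions $g/(1+rg^2)$ have distinct poles and so are linearly independent, which is a contradiction.

Conversely, if $\mu$ is affine in $x$ then so is $u_\alpha$. For a gaussian prior on $\mathbb R^M$ with free mean and covariance, $b_\alpha$ is then a quadratic polynomial with zero mean under $\pi$. It is therefore a combination of the components of $\ell$, which recovers the known remedy.

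**Result 1.** *For any $M$, $N$ and $P\ge1$, one prior can be bias-free for a nonempty open set of covariance matrices only if $\mu$ is affine in $x$. For affine $\mu$, the gaussian prior with free mean and covariance is bias-free for every $C$.*

### 2.4 Limits on the Number of Parameters

We now fix $C$, let the prior be designed for it, and take $M=1$. The equation $\partial_x(\pi v)=0$ has only the solutions $v\propto1/\pi$, so (10) gives $\dim\mathfrak h_\theta\le K+1$. If $K=0$, every element of $\mathfrak h_\theta$ is a multiple of $1/\pi$, and no nonzero element vanishes anywhere.

For general $K$ we use an argument of Lie (see Olver 1995). Choose $x_0$ at which some $v_0\in\mathfrak h_\theta$ is nonzero; if $\mathfrak h_\theta=0$, any $x_0$ will do. Fields with zeros of different orders $j$ and $l$ have a commutator with a zero of order exactly $j+l-1$. If $v\in\mathfrak h_\theta$ had order $j\ge3$ at $x_0$, then $[[v_0,v],v]$ would have order $2j-2>j$. Repeating this would produce infinitely many independent fields. So every nonzero element has order at most two at $x_0$, and

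$$\dim\mathfrak h_\theta\le3. \tag{13}$$

For a direction $\xi$ in parameter space, write $\mu_\xi=\xi^\alpha\mu_{,\alpha}$. Let $E_j\subset\mathbb R^N$ be the space of coefficients of $(x-x_0)^j$ in those $\mu_\xi$ which vanish to order at least $j$. The $\mu_{,\alpha}$ are analytic and independent, so

$$P=\sum_{j\ge0}\dim E_j.$$

If $\mu_\xi=e\,(x-x_0)^j+\dots$ and $\mu_\eta=f\,(x-x_0)^l+\dots$ with $j\ne l$, then (6) and (11) give

$$A\,W_{\xi\eta}=(l-j)\,e^TR(x_0)^{-1}f\;(x-x_0)^{j+l-1}+\dots \tag{14}$$

Whenever $j+l-1$ is a forbidden order, $E_j$ and $E_l$ must be orthogonal with respect to $R^{-1}$.

If $K=0$, the spaces $E_1,E_2,\dots$ are therefore mutually orthogonal, and their dimensions sum to at most $N$. For general $K$ the same is true of $E_2,E_3,\dots$. Adding the remaining spaces gives our central result.

**Result 2.** *Let $M=1$. If a bias-free prior exists for some $C$, then*

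$$P\le2N\quad\text{if }K=0,\qquad\qquad P\le3N\quad\text{for any finite }K. \tag{15}$$

The same argument describes equality. If $K=0$ and $P=2N$, then $E_0=\mathbb R^N$. This is orthogonal to $E_j$ for $j\ge2$, so those spaces vanish and $E_1=\mathbb R^N$. If $P=3N$, then $E_0=E_1=\mathbb R^N$. Now $E_1$ is orthogonal to $E_j$ for $j\ge3$, so $E_2=\mathbb R^N$.

### 2.5 Construction of the Prior

We next show that (13), holding for all $\theta$, is locally sufficient. Here and below, *locally* means on a neighbourhood of each point in some open dense subset of $\mathcal X\times\Theta$. We seek a coordinate $\tau(x,\theta)$, with $\partial_x\tau>0$, such that

$$w_\alpha\equiv D_\alpha\tau\ \text{ is a polynomial in }\tau\text{ of degree at most two.} \tag{16}$$

Its coefficients may depend on $\theta$.

Let $r\le3$ be the largest dimension of $\mathfrak h_\theta$. If $r=0$, the $D_\alpha$ commute and have a common first integral $\tau$, so $w_\alpha=0$.

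Otherwise choose $r$ elements of $\mathfrak h$ which are independent at some $\theta$. Their Wronskian in $x$ is analytic, and is nonzero on an open dense set. Near a point of that set, with abscissa $x_0$, the algebra $\mathfrak h_\theta$ has a basis

$$v_j=[(x-x_0)^j+\dots]\,\partial_x,\qquad 0\le j<r,$$

which is analytic in $\theta$. If $r\ge2$, commutation with $v_1$ is triangular in this basis, with distinct eigenvalues $j-1$. We may thus arrange that $[v_1,v_j]=(j-1)v_j$. Define $\tau$ by $v_0=\partial_\tau$ and $\tau(x_0,\theta)=0$. The commutation relations then force $v_j=\tau^j\partial_\tau$.

The field $[D_\alpha,\partial_\tau]=-(\partial_\tau w_\alpha)\partial_\tau$ belongs to $\mathfrak h_\theta$, so $w_\alpha$ has degree at most $r$. If $r=3$, the field $[D_\alpha,\tau\partial_\tau]=(w_\alpha-\tau\partial_\tau w_\alpha)\partial_\tau$ also belongs to it, which removes the cubic term. This proves (16).

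Quadratic vector fields generate Möbius transformations, which preserve the Cauchy family (McCullagh 1996). We therefore take

$$\pi\,dx\propto\frac{\phi_2\,d\tau}{(\tau-\phi_1)^2+\phi_2^2}={\rm Im}\frac{d\tau}{\tau-\phi},\qquad\phi=\phi_1+i\phi_2,\quad\phi_2>0. \tag{17}$$

The left-hand side of (9) is then $\partial_x\tau$ times

$${\rm Im}\,\partial_\tau\frac{w_\alpha(\tau)}{\tau-\phi}=-{\rm Im}\frac{w_\alpha(\phi)}{(\tau-\phi)^2},$$

which is a combination of the two hyperparameter derivatives, as required. Equal masses at $\tau=\phi_1$ and $\tau=\phi_1\pm\sqrt3\,\phi_2$ give $\langle\ell\rangle=0$ and $\langle\ell\ell^T\rangle=-\langle\partial_\phi\ell\rangle=I/(2\phi_2^2)$. The prior is therefore regular once $\phi$ is restricted to keep these three points in the neighbourhood.

**Result 3.** *For $M=1$, a bias-free prior exists locally if and only if $\dim\mathfrak h_\theta\le3$ for all $\theta$. If any finite number of hyperparameters suffices, then locally two suffice, in the form (17).*

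Appendix B solves these conditions for the models which reach the limits (15), with the following outcome.

**Result 4.** *Let $M=1$.*

*(a) If $P=2N$, a bias-free prior with $K=0$ exists locally if and only if the model curves are locally light rays of some refractive index $\nu>0$ on data space. The prior is then the optical path length, $\pi\,dx=\nu\,ds$.*

*(b) If $P=3N$ and $N\ge2$, a bias-free prior exists locally if and only if the curves are circles. If $P=3$ and $N=1$, one exists locally if and only if, locally, a single conformal map of the plane takes all the curves to circles. Straight lines count as circles.*

For example, with $C=I$ the catenaries $\mu=\theta_1\cosh[(x-\theta_2)/\theta_1]$, $\theta_1>0$, are rays of $\nu=y$. Substitution confirms that $\pi=\theta_1\cosh^2[(x-\theta_2)/\theta_1]$ gives $b=0$. For circles, (17) is the wrapped Cauchy distribution of position angle. The Cassini ovals are a further example of (b), since $\zeta\mapsto\zeta^2$ takes them to circles.

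The parabolas $\theta_1+\theta_2x+\theta_3x^2$ fail for every $C$. By (12), $\mathfrak h_\theta$ contains $x^jR^{-2}\partial_x$ for $j=0,1,2$. The first two have commutator $R^{-4}\partial_x$, which is a fourth independent field when $\theta_3\ne0$.

## 3 Example Application

We take the example of Heavens et al. (2014), in which $x$ is the redshift $z$ of a supernova, $Y$ is its distance modulus, and the parameters are $\Omega_m$ and $\Omega_\Lambda$. We consider any interval of positive redshifts, and any open set of cosmologies for which the expansion rate and the luminosity distance stay positive from $z=0^+$ through that interval. Since $P=2$, the limits (15) do not settle the matter, and we use (13).

With $\Omega_k=1-\Omega_m-\Omega_\Lambda$, $e_1=3\Omega_m+2\Omega_k$ and $e_2=3\Omega_m+\Omega_k$, the luminosity distance is

$$d_L\propto(1+z)\left(\chi+\tfrac16\Omega_k\chi^3+\dots\right),\qquad\chi=\int_0^z\frac{dt}{\sqrt{1+e_1t+e_2t^2+\Omega_mt^3}}.$$

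Writing $c=5/\ln10$, we obtain

$$\mu={\rm const}+c\left[\ln z+\theta_1z+\theta_2z^2+gz^3+O(z^4)\right],$$

where

$$\theta_1=1-\frac{e_1}{4},\qquad\theta_2=-\frac12+\frac{e_1}{6}+\frac{3e_1^2}{32}-\frac{e_2}{3},$$

$$g=\frac13+\frac{e_1}{24}-\frac{e_1^2}{12}-\frac{5e_1^3}{96}+\frac{(11e_1-4)e_2}{48}.$$

The map from $(\Omega_m,\Omega_\Lambda)$ to $(\theta_1,\theta_2)$ has a polynomial inverse, so we may use the latter as parameters. Then $\partial g/\partial\theta_2=(11\theta_1-10)/4$.

Put $\gamma=C_{XY}/(cC_{XX})$ and $\omega=\det C/(cC_{XX})^2>0$. Equations (1), (5) and (12) give

$$R=c^2C_{XX}z^{-2}\left[1+2(\theta_1-\gamma)z+\dots\right],\qquad u_1=-z^2+\dots,$$

$$W_{12}=\omega\left[z^6+\left(\tfrac32\theta_1-5+4\gamma\right)z^7+\dots\right]\partial_z.$$

Hence

$$[D_1,W_{12}]=\omega\left[\left(\tfrac32-6+2\right)z^7+\dots\right]\partial_z=\omega\left[-\tfrac52z^7+\dots\right]\partial_z. \tag{18}$$

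All these fields continue analytically to $z=0$, where we have found zeros of orders 6 and 7. Repeated commutation with $W_{12}$ produces orders $12,17,22,\dots$. By analyticity, these fields are independent on every redshift interval, so $\mathfrak h_\theta$ is infinite-dimensional.

*There is therefore no bias-free prior for this Hubble diagram, for any covariance matrix.* The same holds if further parameters, such as the zero-point, are freed, because (9) restricts to submodels. Appendix C reaches the same conclusion when stretch and colour are included.

This does not conflict with the good agreement found by Heavens et al. for 200 simulated supernovae. The size of the offset in a particular survey depends on the population, through (8). What is excluded is a finite-dimensional prior that removes it for all populations.

## 4 Conclusions

We have asked when a prior on the latent variables can centre a generalised Fisher forecast, to leading order in the errors, without knowledge of the true population. The requirement is that the hyperparameters absorb the drift (5). If one prior is to serve for arbitrary covariance, the model must be affine in the latent variables.

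For data pairs with a given covariance, the local answer is as follows.

| Parameters | No hyperparameters | Finitely many hyperparameters |
|---|---|---|
| 1 | always | always |
| 2 | exactly the light rays | exactly when $\dim\mathfrak h_\theta\le3$ |
| 3 | never | exactly the conformal images of circles |
| 4 or more | never | never |

The first row follows by taking $\pi=\partial_x\tau$, with $D_1\tau=0$.

The results assume analytic models, regular priors and independent objects with a known common covariance, so they do not cover a fitted intrinsic scatter. For several latent variables at fixed $C$ we have only the necessary conditions (10) and Result 5 below, and no classification. Other remedies remain available, including explicit bias correction (Amemiya & Fuller 1988), data-dependent weights (Arellano & Bonhomme 2009), semiparametric estimating equations (Tsiatis & Ma 2004), and population models whose dimension grows with the sample.

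## Appendix A: Proof that $\delta\theta=\epsilon^2F^{-1}\langle b\rangle+O(\epsilon^4)$

Let $(\theta',\phi')$ be trial values close to $(\theta,\phi)$, and let $Z$ be close to $m(x,\theta)$ for some $x$ in the support of $p$. Then $\frac12|Z-m(\cdot,\theta')|^2$ has a unique nondegenerate minimum $d(Z,\theta')$, attained at a point $\hat x$. Its Hessian there is

$$B_{ij}=A_{ij}-(Z-m)\cdot\partial_i\partial_jm.$$

Since $|Z-m|$ is at least a constant times the distance from $X$ to the integration variable, points away from $\hat x$ make an exponentially small relative contribution to (3). The Morse lemma with parameters then gives Laplace's expansion

$$\ln L={\rm const}-\epsilon^{-2}d+\rho+O(\epsilon^2),\qquad\rho=\ln\pi(\hat x|\theta',\phi')-\tfrac12\ln\det B.$$

The remainder is uniform, together with its first two derivatives in $(\theta',\phi')$.

The remaining values of $Z$ have probability $O(e^{-c/\epsilon^2})$ for some $c>0$. For any $Z$, the integral (3) is at least a constant times $\exp[-c'(1+|Z|^2)/\epsilon^2]$. Values of $|x|$ beyond a large multiple of $1+|Z|$ therefore contribute a bounded amount to each posterior moment. By the growth assumptions, $\ln L$ and its first two derivatives are bounded by a polynomial in $|Z|$ and $1/\epsilon$, so these values of $Z$ are negligible.

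Averaging over the noise, whose odd moments vanish, gives

$${\rm E}\ln L={\rm const}-\epsilon^{-2}\langle d\rangle+\langle\rho-\tfrac12\Delta d\rangle+O(\epsilon^2), \tag{A1}$$

again with two derivatives. Here $\Delta$ is the Laplacian in data space, and the right-hand side is evaluated at $Z=m(x,\theta)$. At $\theta'=\theta$, the function $\langle d\rangle$ has zero gradient and Hessian $\langle V_\alpha\cdot V_\beta\rangle=F_{\alpha\beta}$.

Multiply the stationarity equations for $\theta'$ by $\epsilon^2$. The full system is then an $O(\epsilon^2)$ perturbation, in $C^1$, of

$$\partial_{\theta'}\langle d\rangle=0,\qquad\partial_{\phi'}\langle\rho\rangle=0.$$

For a matched population this has the solution $(\theta,\phi)$, with an invertible block-triangular Jacobian. The perturbed system thus has a unique nearby solution, at distance $O(\epsilon^2)$. It is a maximum, because the Hessian has diagonal blocks $-\epsilon^{-2}F+O(1)$ and $\langle\partial_\phi\ell\rangle+O(\epsilon^2)$, with bounded off-diagonal blocks. The $\theta'$ equations give

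$$F\,\delta\theta=\epsilon^2\langle\partial_{\theta'}(\rho-\tfrac12\Delta d)\rangle+O(\epsilon^4).$$

It remains to evaluate this derivative at $\theta'=\theta$. Differentiating $(Z-m)\cdot\partial_im=0$ gives $\partial\hat x/\partial\theta'_\alpha=u_\alpha$. Functions of $(\hat x,\theta')$ are therefore differentiated by $D_\alpha$, and $Z-m$ has derivative $-V_\alpha$. Put $h_\alpha=(A^{-1})^{ij}\,V_\alpha\cdot\partial_i\partial_jm$. From (7) and the definition of $B$,

$$\tfrac12D_\alpha\ln\det A=-h_\alpha-{\rm div}\,u_\alpha,\qquad{\rm Tr}\left[A^{-1}\partial_{\theta'_\alpha}(B-A)\right]=h_\alpha.$$

Hence $\partial_{\theta'_\alpha}\rho=D_\alpha\ln\pi+{\rm div}\,u_\alpha+\frac12h_\alpha$.

Finally, $\nabla_Zd=Z-m$ and $\nabla_Z\hat x^i=(B^{-1})^{ij}\partial_jm$. So $\Delta d=M+N-{\rm Tr}(B^{-1}A)$, and $\partial_{\theta'_\alpha}\Delta d=h_\alpha$. The terms in $h_\alpha$ cancel, leaving $D_\alpha\ln\pi+{\rm div}\,u_\alpha=b_\alpha$.

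## Appendix B: Proof that the Extremal Models are Light Rays and Circles

The geometry has classical relatives. Kasner (1910) characterised light rays by an orthogonality property. Möbius transport between circles underlies the hatchet planimeter (Foote 1998), and conformal circles are known to carry preferred projective parameters (Bailey & Eastwood 1990). The proof below does not rely on these results.

Let $s$ be arc length, and let a prime denote $\partial_s$. Write $t=m'$ for the unit tangent and $k=t'$ for the curvature vector. For a normal field, a dot denotes the normal part of the $s$-derivative.

Put $D=\xi^\alpha D_\alpha$ and $V=Dm$. The commutator $[D,\partial_s]$ is tangent to the curve, so it equals $-\lambda\partial_s$ for some function $\lambda$. The condition $t\cdot Dt=0$ gives $\lambda=-k\cdot V$. Consequently

$$\mathcal L_D\,ds=\lambda\,ds,\qquad Dt=\dot V,\qquad Dk=\ddot V-(k\cdot\dot V)\,t+(k\cdot V)\,k. \tag{B1}$$

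We write $\nabla_t$ for the gradient on the unit sphere of directions, and $\perp$ for projection normal to $t$.

**Part (a).** Write $\pi\,dx=\nu\,ds$, so that $\xi^\alpha b_\alpha=D\ln\nu-k\cdot V$. Suppose the prior is bias-free. By §2.4, $E_0=E_1=\mathbb R^N$. We may therefore use $(m,t)$ as local coordinates in place of $(x,\theta)$, and at any one point $V$ and $\dot V$ are arbitrary normal vectors. The condition $b=0$ reads

$$(\nabla_m\ln\nu-k)\cdot V+\nabla_t\ln\nu\cdot\dot V=0.$$

Thus $\nu$ depends on position alone, and $k=(\nabla_m\ln\nu)^\perp$. This is the ray equation for the index $\nu$. Conversely, the ray equation gives $b=0$.

**Part (b).** For any coordinate $\tau$, let $y=\ln\tau'$ and let

$$Q=\{\tau,s\}=y''-\tfrac12y'^2$$

be its Schwarzian derivative. With $w=D\tau$ we have $Dy=\partial_\tau w-\lambda$. Two further uses of $[D,\partial_s]=-\lambda\partial_s$ give

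$$DQ=-2\lambda Q-\lambda''+\tau'^2\,\partial_\tau^3w.$$

Set $q=Q-\frac12|k|^2$. By (B1), condition (16) is equivalent to

$$Dq=(2qk+\ddot k)\cdot V+2\dot k\cdot\dot V\qquad\text{for all }\xi. \tag{B2}$$

Suppose that $P=3N$ and a bias-free prior exists. By §2.5, (B2) holds locally for some $\tau$. By §2.4, $(m,t,k)$ are local coordinates, and $V$, $\dot V$ and $\ddot V$ are arbitrary normal vectors at any one point.

Taking $V=\dot V=0$ shows that $q$ is independent of $k$. The coefficients of $\dot V$ and $V$ then give

$$2\dot k=\nabla_tq,\qquad(\nabla_mq)^\perp=2qk+\ddot k. \tag{B3}$$

Differentiating the first equation along the curve gives

$$2\ddot k=(t\cdot\nabla_m)\nabla_tq+({\rm Hess}_tq)\,k.$$

We substitute this into the second equation. Since $k$ varies independently of $(m,t)$,

$${\rm Hess}_tq=-4q\,I,\qquad2(\nabla_mq)^\perp=(t\cdot\nabla_m)\nabla_tq. \tag{B4}$$

On the unit $N$-sphere, ${\rm div}\,{\rm Hess}\,q=\nabla\Delta q+(N-1)\nabla q$. The first of equations (B4) therefore implies $3(N-1)\nabla_tq=0$. For $N\ge2$ it follows that $q=0$, so $\dot k=0$ and the curves are circles.

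For $N=1$, use an orthonormal complex coordinate $\zeta$ on the plane, with $t=e^{i\psi}$ and $k=i\kappa t$. The first of equations (B4) is $\partial_\psi^2q=-4q$. With (B3), this gives

$$q={\rm Re}(he^{2i\psi}),\qquad\kappa'=-{\rm Im}(he^{2i\psi}), \tag{B5}$$

for some complex function $h$ of position.

The derivatives along $t$ and $it$ are $e^{i\psi}\partial_\zeta+e^{-i\psi}\partial_{\bar\zeta}$ and $ie^{i\psi}\partial_\zeta-ie^{-i\psi}\partial_{\bar\zeta}$. In the second of equations (B4) the terms in $\partial_\zeta h$ cancel, leaving ${\rm Im}(e^{i\psi}\partial_{\bar\zeta}h)=0$. This holds for an interval of $\psi$, so $h$ is holomorphic.

Choose a local conformal map $f$ with $\{f,\zeta\}=h$. Along a model curve $\{\zeta,s\}=\frac12\kappa^2+i\kappa'$, so the chain rule gives

$$\{f\circ\zeta,s\}=he^{2i\psi}+\tfrac12\kappa^2+i\kappa'=Q=\{\tau,s\}.$$

Thus $f\circ\zeta$ is a Möbius function of the real variable $\tau$, and it traces a circle.

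Conversely, suppose that $f$ takes the curves to circles. Then $\{f\circ\zeta,s\}$ is real, which is the second of equations (B5) with $h=\{f,\zeta\}$. Defining $q$ by the first, we recover (B4), (B3) and hence (B2). For circles with $N\ge2$, the choice $q=0$ satisfies (B2) directly. In either case we solve $\{\tau,s\}=q+\frac12|k|^2$ with initial values analytic in $\theta$. This gives (16), and hence the bias-free prior (17).

## Appendix C: Generalisation to Several Latent Variables

Let $N=1$ and $M\ge2$, and suppose that a bias-free prior exists. Consider a point $(x_0,\theta)$ at which the value and gradient of $\mu_\xi$ can be assigned freely by the choice of $\xi$. Suppose that both vanish for some $\xi$, and let $H$ be the Hessian of that $\mu_\xi$. Choose linear coordinates in which $x_0=0$, $A(x_0)=I$ and $H$ is diagonal.

The leading homogeneous parts of the elements of $\mathfrak h_\theta$ span a graded Lie algebra $\mathfrak l$ of polynomial vector fields. If the leading part of $v$ has degree $j$ and nonzero divergence, then ${\rm div}(\pi v)$ vanishes to order exactly $j-1$. By (10), this can happen for only finitely many $j$.

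Equation (11) now reads

$$W_{\xi\eta}=R^{-1}A^{-1}(\mu_\xi\nabla\mu_\eta-\mu_\eta\nabla\mu_\xi).$$

Hence $\mathfrak l$ contains $f\nabla g-g\nabla f$ for any $f$ and $g$ among $1$, the $x_i$, and $x^THx$. In particular it contains all rotations, the linear field $Hx$, and the quadratic fields

$$v_j=2x_jHx-(x^THx)\,e_j,\qquad{\rm div}\,v_j=2x_j\,{\rm Tr}H,$$

where $e_j$ is the $j$th basis vector.

Suppose that $H$ is neither traceless nor a multiple of $I$. Rotations act irreducibly on traceless symmetric matrices, so commutators with $Hx$ generate all the corresponding linear fields. Since ${\rm Tr}H\ne0$, the algebra $\mathfrak l$ then contains every linear field.

Under the linear fields, the quadratic fields split into two inequivalent irreducible parts: those with zero divergence, and those of the form $(a^Tx)\,x$. Choose $j$ such that $H_{ii}\ne0$ for some $i\ne j$. Then $v_j$ has nonzero divergence, and its $j$th component is not divisible by $x_j$. It lies in neither part, so $\mathfrak l$ contains every quadratic field.

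The relation

$$[x_1^2\partial_1,\;x_1^lx_2\partial_2]=l\,x_1^{l+1}x_2\partial_2$$

now produces fields of arbitrarily high degree with nonzero divergence. This is a contradiction.

**Result 5.** *Let $N=1$ and $M\ge2$, and suppose that a bias-free prior exists. At a point where the value and gradient of $\mu_\xi$ can be assigned freely, any $\mu_\xi$ with zero value and gradient has a Hessian satisfying $H\propto A$ or ${\rm Tr}(A^{-1}H)=0$.*

For supernovae with stretch $x_2$ and colour $x_3$, the apparent magnitude is

$$\mathcal M+\mu(z;\theta_1,\theta_2)-\alpha x_2+\beta x_3,$$

with all five parameters free. By §3, the functions $1$, $\mu_{,1}$ and $\mu_{,2}$ are independent, so their Wronskian is nonzero except at isolated redshifts. At any other redshift the value and gradient can be assigned freely, and some direction with zero value and gradient has a Hessian of rank one. Such a Hessian satisfies neither alternative of Result 5. This model therefore has no bias-free prior, even one which couples redshift, stretch and colour.
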